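# A short proof of the randomization limit theorem for testing equality of spectral densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jentsch and Pauly (2015) justify their randomization tests for the equality of spectral density matrices by a conditional central limit theorem. We give a short proof of that theorem, for any number of possibly dependent multivariate series, under the null hypothesis and under alternatives. The time series enters through a single second-moment inequality, and normality comes from Lyapunov's theorem for independent summands. Cumulants are needed up to order 8 instead of 32, and no undersmoothing is required. The proof also shows that the published limit variance lacks a term, which is zero under the null hypothesis and positive under every alternative.

## 1. Introduction and motivation

Consider several stationary time series recorded over the same period. To decide whether they share their second order structure, one can integrate the squared distance between each kernel spectral density estimator and the pooled estimator. Such statistics are asymptotically normal, see Eichler [5] and Dette and Paparoditis [3], but the approximation is poor in samples of moderate size. An alternative, going back to Diggle and Fisher [4], is to obtain critical values by randomly exchanging the periodograms of the series at each frequency.

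Jentsch and Pauly [11] supplied the theory for this procedure. Their main result, Theorem 3.1 of [11], gives the conditional limit law of the randomized statistic. It underlies all their results on the level and power of the randomization tests. Its proof applies the central limit theorem of de Jong [2] for generalized quadratic forms. Checking the hypotheses takes fourth order moments of random permutations and cumulant expansions for products of 8, 16 and 32 Fourier transforms. We know of no other proof. Among later papers on the testing problem, Leucht *et al.* [12] treat a bootstrap for functional time series and also rely on limit theorems for generalized quadratic forms, while Nadin *et al.* [13] study minimax rates for a different statistic.

The proof given here rests on two observations.

* Given the data, the integrand of the randomized statistic is independent at positive frequencies more than $2\pi h$ apart, where $h$ is the bandwidth. If we cut the integral into pieces and discard a few, we are left with a sum of independent variables.
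* The conditional mean and variance are linear and bilinear in the same quartic polynomials of the Fourier transforms. One second-moment inequality controls both, so the variance of the conditional variance is never needed.

The ingredients are classical. Cutting the integrated error of a kernel estimator into one-dependent pieces is familiar from density estimation, where the independence is created by Poissonization, see Giné *et al.* [6]. Discarding separating terms is Bernstein's blocking device, as used by Hoeffding and Robbins [9]; see Janson [10] for a general version. The cumulant bounds are those of Brillinger [1], Section 4.3, and the permutation variance is essentially that of Hoeffding [7]. We prove what we need of each of these.

Section 1.1 fixes the notation. Section 2 states the theorem and compares it with the published version, and Section 3 comments on the tests. Section 4 contains the proofs.

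### 1.1. Notation and formulation of the problem

Let $(\underline X_t,t\in\mathbb Z)$ be a real $d$-variate process made up of $q\ge2$ subprocesses of dimension $p$, so that $d=pq$. Its autocovariances and spectral density are
$$
\boldsymbol\Gamma(u)=E(\underline X_{t+u}\underline X_t^T),\qquad
\mathbf f(\omega)=\frac1{2\pi}\sum_{u\in\mathbb Z}\boldsymbol\Gamma(u)e^{-\mathrm iu\omega}=\big(\mathbf F_{ij}(\omega)\big)_{i,j=1}^q,
$$
with $p\times p$ blocks $\mathbf F_{ij}$. We write $\mathbf A^H$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean or Frobenius norm. The $q\times q$ centering matrix $\mathbf M$ has entries $M_{ij}=\delta_{ij}-1/q$ and satisfies $\mathbf M^2=\mathbf M$. Put $\boldsymbol\Delta_r=\sum_jM_{rj}\mathbf F_{jj}$. The hypothesis of equal spectral densities is
$$
H_0:\quad \boldsymbol\Delta_1(\omega)=\dots=\boldsymbol\Delta_q(\omega)=0\quad\text{for all }\omega .
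$$

For $\omega_k=2\pi k/n$, let
$$
\underline J_k=\frac1{\sqrt{2\pi n}}\sum_{t=1}^n\underline X_te^{-\mathrm it\omega_k},\qquad
\mathbf I(\omega_k)=\underline J_k\underline J_k^H,\qquad
\widehat{\mathbf f}(\omega)=\frac1n\sum_kK_h(\omega-\omega_k)\mathbf I(\omega_k).
$$
Here $K_h=h^{-1}K(\cdot/h)$, and the sum runs over $-n/2<k\le n/2$. Let $\widetilde{\mathbf I}=q^{-1}\sum_j\mathbf I_{jj}$ be the average of the diagonal blocks of $\mathbf I$.

Let $\sigma_0,\dots,\sigma_{\lfloor n/2\rfloor}$ be independent uniform permutations of $\{1,\dots,q\}$, independent of the data, and set $\sigma_{-k}=\sigma_k$. The randomization statistic is
$$
T_n^*=nh^{1/2}\int_{-\pi}^{\pi}\sum_{r=1}^q\Big\|\frac1n\sum_kK_h(\omega-\omega_k)\big(\mathbf I_{\sigma_k(r)\sigma_k(r)}(\omega_k)-\widetilde{\mathbf I}(\omega_k)\big)\Big\|^2d\omega .
$$
The test statistic $T_n$ is the same expression with every $\sigma_k$ equal to the identity. The problem is to find the limit law of $T_n^*$ given $\underline X_1,\dots,\underline X_n$. We write $E^*$ and $\operatorname{Var}^*$ for the conditional mean and variance.

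## 2. The randomization statistic

### 2.1. Assumptions

**Assumption 2.1.** The process is strictly stationary with mean zero and finite eighth moments, and $\sum_u|u|\,\|\boldsymbol\Gamma(u)\|<\infty$. For $2\le s\le8$ and all components $a_1,\dots,a_s$,
$$
\sum_{u_1,\dots,u_{s-1}\in\mathbb Z}\big|\operatorname{cum}(X_{u_1,a_1},\dots,X_{u_{s-1},a_{s-1}},X_{0,a_s})\big|<\infty .
$$

In particular, $\mathbf f$ is Lipschitz continuous.

**Assumption 2.2.**

(i) The kernel $K$ is symmetric, nonnegative and Lipschitz continuous, vanishes outside $[-\pi,\pi]$, and has integral $2\pi$.

(ii) The bandwidth satisfies $h\to0$ and $nh^2\to\infty$.

Both assumptions follow from those of [11, Theorem 3.1], which include weighted summability of the cumulants up to order 32 and $nh^{9/2}\to0$. With $K*K$ denoting convolution, the kernel constants of [11] are
$$
A_K=\frac1{2\pi}\int K^2,\qquad B_K=\frac1{\pi^2}\int(K*K)^2 .
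$$

### 2.2. Asymptotic results for $T_n^*$

For a Hermitian block matrix $\mathbf f=(\mathbf F_{ij})$, define the quadratic form
$$
g(\mathbf f)=\sum_{i,j=1}^qM_{ij}\big\{|\operatorname{tr}\mathbf F_{ij}|^2+\operatorname{tr}(\mathbf F_{ii}\mathbf F_{jj})\big\}.
$$
The centering term of [11] and its population version are
$$
\widehat\mu^*=A_K\int_{-\pi}^\pi g(\widehat{\mathbf f}(\omega))\,d\omega,\qquad
\mu^*=A_K\int_{-\pi}^\pi g(\mathbf f(\omega))\,d\omega .
$$

**Theorem 2.1 (Conditional limit law of $T_n^*$).** *Let Assumptions 2.1 and 2.2 hold. Whether or not $H_0$ is true, $\widehat\mu^*=\mu^*+o_P(\sqrt h)$ and, given the data,*
$$
T_n^*-\frac{\widehat\mu^*}{\sqrt h}\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,\tau^{*2})\qquad\text{in probability.}
$$
*Here $\tau^{*2}=\tau_{\rm JP}^2+\kappa$, where, with the argument $\omega$ suppressed,*
$$
\tau_{\rm JP}^2=\frac{B_K}{q-1}\int_{-\pi}^\pi\sum_{i,j,k,l=1}^qM_{ik}M_{jl}\Big\{|\operatorname{tr}(\mathbf F_{ik}\mathbf F_{jl}^H)|^2+\operatorname{tr}(\mathbf F_{ii}\mathbf F_{jj})\operatorname{tr}(\mathbf F_{kk}\mathbf F_{ll})\Big\}\,d\omega, \tag{2.1}
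$$
$$
\kappa=\frac{2B_K}{q-1}\int_{-\pi}^\pi\sum_{r,i,j=1}^qM_{ij}\operatorname{tr}(\boldsymbol\Delta_r\mathbf F_{ij}\boldsymbol\Delta_r\mathbf F_{ji})\,d\omega . \tag{2.2}
$$

The matrix $\mathbf f$ may be singular, and $\tau^{*2}=0$ is allowed.

**Remark 2.1 (The published variance).** Since
$$
\frac{M_{ik}M_{jl}}{q-1}=\frac1{q^2}\Big(-1+q\delta_{ik}\delta_{jl}+\frac q{q-1}(1-\delta_{ik})(1-\delta_{jl})\Big),
$$
the variance printed in [11, Theorem 3.1] is $\tau_{\rm JP}^2$. Under $H_0$ we have $\kappa=0$, and the two conclusions are identical. If $H_0$ fails, then $\kappa>0$, as we show at the end of Section 4, so the printed value has to be corrected. The discrepancy arises in the proof of [11, Theorem 6.2]. There the Fourier transforms can be paired in two ways at each of two frequencies, and only two of the four combinations are retained.

**Example 2.1 (The case $p=1$ and $q=2$).** Put $a=(f_{11}-f_{22})^2$ and $b=f_{11}^2+f_{22}^2-2|f_{12}|^2$. Then
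$$
\tau^{*2}=\frac{B_K}4\int_{-\pi}^\pi(a+b)^2\,d\omega,\qquad
\tau_{\rm JP}^2=\frac{B_K}4\int_{-\pi}^\pi(a^2+b^2)\,d\omega .
$$
The first form is easy to understand. Here randomization attaches random signs to the differences $I_{11}-I_{22}$. The conditional variance is therefore built from products of $(I_{11}-I_{22})^2$ at two different frequencies. These factors are asymptotically independent, and each has limiting mean $a+b$. For independent Gaussian white noises with $f_{11}=2$ and $f_{22}=1$, the two values are $18\pi B_K$ and $13\pi B_K$.

## 3. Final remarks

The correction leaves the level of the randomization tests unchanged, because $\kappa=0$ under $H_0$. Statements about the level also use the unconditional null limit of $T_n$. This is a separate result, which [11] obtains from Eichler [5] under stronger assumptions, and we do not reprove it.

The test that compares $T_n$ with a conditional quantile of $T_n^*$ also remains consistent. By Theorem 2.1 the quantile is $O_P(h^{-1/2})$. On the other hand, (4.7) below gives $T_n/(nh^{1/2})\to\int\sum_r\|\boldsymbol\Delta_r\|^2d\omega$ in probability, and this limit is positive under the alternative.

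Finally, Assumption 2.2 admits the usual estimation bandwidth $h\asymp n^{-1/5}$, which is excluded in [11]. The proof applies without change if $K_h$ is extended periodically, since this affects only the boundary frequencies discarded in Step 1.

## 4. Proofs

Throughout, $n$ is large. The constants $C$ and the $O$-terms are uniform in $n$ and in the frequencies. We use three textbook facts.

* **Moments and cumulants.** A joint moment is the sum, over all partitions of its factors, of the products of the cumulants of the blocks. For centered Gaussian variables only pairings contribute (Isserlis' formula).
* **Hoeffding's inequality** [8]. If the $\eta_k$ are independent and centered with $|\eta_k|\le b_k$, then $P(|\sum\eta_k|\ge x)\le2\exp(-x^2/(2\sum b_k^2))$ for $x>0$.
* **Lyapunov's theorem.** If the $\eta_{nj}$ are centered and independent for each $n$, with $\sum_jE\eta_{nj}^2\to v\ge0$ and $\sum_jE\eta_{nj}^4\to0$, then $\sum_j\eta_{nj}\to\mathcal N(0,v)$ in distribution.

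Let $\underline Z(\omega)$ be a centered complex Gaussian vector with $E\underline Z\,\underline Z^H=\mathbf f(\omega)$ and $E\underline Z\,\underline Z^T=0$. The first lemma contains everything we need about the time series.

**Lemma 4.1.** *We have $E\|\underline J_k\|^8\le C$ for all $k$. If $Q$ is an even polynomial of degree at most four in the real and imaginary parts of its argument, then for all real numbers $c_k$,*
$$
E\Big|\sum_{0<k<n/2}c_k\big\{Q(\underline J_k)-EQ(\underline Z(\omega_k))\big\}\Big|^2\le C_Q\sum_kc_k^2 . \tag{4.1}
$$

*Proof.* Note that $\overline{\underline J_k}=\underline J_{-k}$. By multilinearity and Assumption 2.1, a joint cumulant of $s$ components of the $\underline J_k$, $2\le s\le8$, is $O(n^{1-s/2})$. Cumulants of order one vanish. Hence, in a moment of order $2m\le8$, a partition into $b$ blocks contributes $O(n^{b-m})$, and contributes nothing if $b>m$ or if it has a singleton. These moments are therefore bounded, and all partitions other than pairings contribute $O(1/n)$.

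For the pairings, we have
$$
E\underline J_k\underline J_l^H=\frac1{2\pi n}\sum_u\boldsymbol\Gamma(u)e^{-\mathrm iu\omega_k}\sum_{t:\,1\le t,\,t+u\le n}e^{\mathrm it(\omega_l-\omega_k)}
=\mathbf 1\{k\equiv l \bmod n\}\,\mathbf f(\omega_k)+O(1/n),
$$
because the inner sum omits at most $|u|$ of the terms $t=1,\dots,n$. If $0<k<l<n/2$, the indices $\pm k,\pm l$ are distinct modulo $n$. So the even moments of $(\underline J_k,\underline J_l)$ up to order eight agree, up to $O(1/n)$, with those of independent vectors $\underline Z(\omega_k),\underline Z(\omega_l)$.

Write $e_k$ for the term in braces in (4.1). We have shown that $E|e_k|^2\le C$ and $|Ee_k\overline{e_l}|\le C/n$ for $k\ne l$. Thus the left side of (4.1) is at most $C\sum c_k^2+Cn^{-1}(\sum|c_k|)^2\le 2C\sum c_k^2$. $\square$

Next we describe the randomization at one frequency. Regard the $q$-tuples of Hermitian $p\times p$ matrices as a real Euclidean space, with inner product $\langle A,B\rangle=\sum_r\operatorname{tr}(\mathbf A_r\mathbf B_r)$ and a fixed orthonormal basis. For $\underline z=(z_1,\dots,z_q)\in(\mathbb C^p)^q$ and a permutation $\sigma$, put
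$$
\mathbf D_r(\underline z)=\sum_jM_{rj}z_jz_j^H,\qquad D^\sigma(\underline z)=\big(\mathbf D_{\sigma(1)}(\underline z),\dots,\mathbf D_{\sigma(q)}(\underline z)\big).
$$
For uniform $\sigma$, the vector $D^\sigma(\underline z)$ is centered and its norm is not random. Let $\mathbf V(\underline z)$ be its covariance matrix, and put
$$
\boldsymbol\Sigma(\omega)=E\,\mathbf V(\underline Z(\omega)).
$$
The entries of $\mathbf V$ are homogeneous quartic polynomials, so (4.1) applies to them. By Isserlis' formula, $\boldsymbol\Sigma$ is quadratic in $\mathbf f$ and hence Lipschitz continuous. The second lemma serves only to identify the constants.

**Lemma 4.2.** *We have*
$$
\mu^*=2A_K\int_0^\pi\operatorname{tr}\boldsymbol\Sigma(\omega)\,d\omega,\qquad
\tau^{*2}=2B_K\int_0^\pi\operatorname{tr}\big(\boldsymbol\Sigma(\omega)^2\big)\,d\omega .
$$

*Proof.* Fix $\omega$. For the blocks $Z_i$ of $\underline Z$, Isserlis' formula reads
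$$
E\,(Z_i^H\mathbf AZ_j)(Z_k^H\mathbf BZ_l)=\operatorname{tr}(\mathbf A\mathbf F_{ji})\operatorname{tr}(\mathbf B\mathbf F_{lk})+\operatorname{tr}(\mathbf A\mathbf F_{jk}\mathbf B\mathbf F_{li}). \tag{4.2}
$$
Hence $\operatorname{tr}\boldsymbol\Sigma=\sum_{i,j}M_{ij}E|Z_i^HZ_j|^2=g(\mathbf f)$.

For uniform $\sigma$ we have $E\,M_{\sigma(r)i}M_{\sigma(s)k}=M_{rs}M_{ik}/(q-1)$. Indeed, the left side is $M_{ik}/q$ for $s=r$, takes a common value for $s\ne r$, and sums to zero over $s$. Take $\sigma$ independent of $\underline Z$, let $(\sigma',\underline W)$ be an independent copy of $(\sigma,\underline Z)$, and put $b_{ij}=|Z_i^HW_j|^2$. Since $\sum_{r,s}M_{rs}^2=q-1$,
$$
\operatorname{tr}(\boldsymbol\Sigma^2)=E\langle D^\sigma(\underline Z),D^{\sigma'}(\underline W)\rangle^2
=E\Big(\sum_{r,i,j}M_{\sigma(r)i}M_{\sigma'(r)j}b_{ij}\Big)^2
=\frac1{q-1}\sum_{i,j,k,l}M_{ik}M_{jl}\,Eb_{ij}b_{kl}.
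$$
Applying (4.2) first to $\underline Z$ and then to $\underline W$ gives
$$
\begin{aligned}
Eb_{ij}b_{kl}&=E\big[(W_j^H\mathbf F_{ii}W_j)(W_l^H\mathbf F_{kk}W_l)+(W_j^H\mathbf F_{ik}W_l)(W_l^H\mathbf F_{ki}W_j)\big]\\
&=\operatorname{tr}(\mathbf F_{ii}\mathbf F_{jj})\operatorname{tr}(\mathbf F_{kk}\mathbf F_{ll})+|\operatorname{tr}(\mathbf F_{ik}\mathbf F_{jl}^H)|^2
+\operatorname{tr}(\mathbf F_{ii}\mathbf F_{jl}\mathbf F_{kk}\mathbf F_{lj})+\operatorname{tr}(\mathbf F_{jj}\mathbf F_{ik}\mathbf F_{ll}\mathbf F_{ki}).
\end{aligned}
$$
The first two terms produce (2.1). The last two have equal weighted sums, and they produce (2.2) on inserting $M_{ik}=\sum_rM_{ri}M_{rk}$. Finally, both traces are even in $\omega$, because $\mathbf f(-\omega)=\overline{\mathbf f(\omega)}$. $\square$

### 4.1. Proof of Theorem 2.1

Put $Y_k=D^{\sigma_k}(\underline J_k)$, $\mathbf V_k=\mathbf V(\underline J_k)$ and $\boldsymbol\Sigma_k=\boldsymbol\Sigma(\omega_k)$. Given the data, the $Y_k$ with $k\ge0$ are independent and centered, with covariance matrices $\mathbf V_k$. Moreover, $\|Y_k\|^2=\operatorname{tr}\mathbf V_k$ and $Y_{-k}=\overline{Y_k}$. In this notation,
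$$
T_n^*=h^{-1/2}\int_{-\pi}^\pi\|S(\omega)\|^2d\omega,\qquad
S(\omega)=\sum_kw_k(\omega)Y_k,\qquad
w_k(\omega)=\frac1{\sqrt{nh}}K\Big(\frac{\omega-\omega_k}h\Big).
$$
Each weight is at most $C(nh)^{-1/2}$. It vanishes unless $|\omega-\omega_k|<\pi h$, so at most $nh+1$ weights are nonzero at any $\omega$.

**Step 1: Removing the boundary.** Splitting $S$ into the parts $k\ge0$ and $k<0$ gives
$$
E\|S(\omega)\|^2\le2\sum_kw_k(\omega)^2E\|Y_k\|^2\le C\qquad\text{for all }\omega .
$$
Let $G=(\pi h,\pi-\pi h)$. For $\omega\in G$, only indices $0<k<n/2$ occur in $S(\omega)$, and $S(-\omega)=\overline{S(\omega)}$. The complement of $G\cup(-G)$ in $[-\pi,\pi]$ has length $4\pi h$. Therefore
$$
E|T_n^*-U|\le Ch^{1/2},\qquad\text{where}\quad U=2h^{-1/2}\int_G\|S(\omega)\|^2d\omega . \tag{4.3}
$$

We can write $U=\sum_{0<k,l<n/2}a_{kl}\langle Y_k,Y_l\rangle$, where
$$
0\le a_{kl}=2h^{-1/2}\int_Gw_kw_l\,d\omega\le\frac2{n\sqrt h}\,(K*K)\Big(\frac{\omega_k-\omega_l}h\Big). \tag{4.4}
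$$
Each row of $(a_{kl})$ thus has $O(nh)$ nonzero entries, each of size $O(n^{-1}h^{-1/2})$. Call $k$ *interior* if $2\pi h\le\omega_k\le\pi-2\pi h$. All but $O(nh)$ indices are interior, and for interior $k$ the upper bound in (4.4) is an equality.

Given the data, the diagonal terms of $U$ are constant. The terms $\langle Y_k,Y_l\rangle$ with $k<l$ are centered. They are also uncorrelated, since in a product of two different ones some $Y_k$ occurs only once. Hence
$$
E^*U=\sum_ka_{kk}\operatorname{tr}\mathbf V_k,\qquad
\operatorname{Var}^*U=2\sum_{k\ne l}a_{kl}^2\operatorname{tr}(\mathbf V_k\mathbf V_l). \tag{4.5}
$$

**Step 2: The centering.** By (4.1), replacing $\mathbf V_k$ by $\boldsymbol\Sigma_k$ in $E^*U$ causes a mean square error of at most $C\sum a_{kk}^2\le C/(nh)$. For interior $k$ we have $a_{kk}=2A_Kh^{-1/2}\cdot2\pi/n$. A Riemann sum approximation and Lemma 4.2 now give
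$$
E^*U=h^{-1/2}\big(\mu^*+O(h+n^{-1})\big)+o_P(1)=h^{-1/2}\mu^*+o_P(1). \tag{4.6}
$$

The weights of $\widehat{\mathbf f}(\omega)$ are $(nh)^{-1/2}w_k(\omega)$. Their sum is bounded for all $\omega$. For $\omega\in G$ it equals $1+O((nh)^{-1})$, and $\mathbf f(\omega_k)=\mathbf f(\omega)+O(h)$ whenever $w_k(\omega)\neq0$. Lemma 4.1, applied to the entries of $\underline z\,\underline z^H$, therefore yields
$$
E\|\widehat{\mathbf f}(\omega)-\mathbf f(\omega)\|^2\le
\begin{cases}C\big((nh)^{-1}+h^2\big),&|\omega|\in G,\\ C,&\text{otherwise,}\end{cases} \tag{4.7}
$$
where the case $-\omega\in G$ follows by conjugation. Since $g$ is a quadratic form, $|g(\mathbf A)-g(\mathbf B)|\le C\|\mathbf A-\mathbf B\|(\|\mathbf A\|+\|\mathbf B\|)$. By the Cauchy–Schwarz inequality and $nh^2\to\infty$,
$$
E|\widehat\mu^*-\mu^*|\le C\big((nh)^{-1/2}+h\big)=o(h^{1/2}).
$$
This is the first assertion of the theorem. Together with (4.3) and (4.6), it shows that
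$$
T_n^*-h^{-1/2}\widehat\mu^*=U-E^*U+o_P(1).
$$
By Markov's inequality, the conditional probability that this remainder exceeds a given $\varepsilon>0$ in modulus tends to zero in probability. It remains to treat $U-E^*U$.

**Step 3: The variance.** Because $a_{kl}=a_{lk}$,
$$
\sum_{k\ne l}a_{kl}^2\operatorname{tr}(\mathbf V_k\mathbf V_l-\boldsymbol\Sigma_k\boldsymbol\Sigma_l)
=\sum_k\operatorname{tr}\Big((\mathbf V_k+\boldsymbol\Sigma_k)\sum_{l\ne k}a_{kl}^2(\mathbf V_l-\boldsymbol\Sigma_l)\Big).
$$
By the Cauchy–Schwarz inequality and Lemma 4.1, the expected modulus of the right side is at most
$$
C\sum_k\Big(\sum_la_{kl}^4\Big)^{1/2}\le Cn\cdot\frac{(nh)^{1/2}}{n^2h}=\frac C{\sqrt{nh}}\to0 .
$$
So we may replace $\mathbf V$ by $\boldsymbol\Sigma$ in the variance in (4.5).

If $a_{kl}\ne0$, then $\boldsymbol\Sigma_l=\boldsymbol\Sigma_k+O(h)$. The numbers $n\sum_{l\ne k}a_{kl}^2$ are bounded, and for interior $k$ they all equal
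$$
\frac4{nh}\sum_{m\ne0}(K*K)^2\Big(\frac{2\pi m}{nh}\Big)\ \longrightarrow\ \frac2\pi\int(K*K)^2=2\pi B_K .
$$
With Lemma 4.2, we conclude that
$$
\operatorname{Var}^*U=2B_K\,\frac{2\pi}n\sum_{0<k<n/2}\operatorname{tr}(\boldsymbol\Sigma_k^2)+o_P(1)=\tau^{*2}+o_P(1). \tag{4.8}
$$

**Step 4: Normality.** Cut $G$ into consecutive intervals $G_1,\dots,G_N$ of length $2\pi h$, the last one possibly shorter. Then $N\le1/h$ and
$$
U-E^*U=\sum_{j=1}^N\xi_j,\qquad
\xi_j=2h^{-1/2}\int_{G_j}\big(\|S(\omega)\|^2-E^*\|S(\omega)\|^2\big)\,d\omega .
$$
Given the data, $\xi_j$ depends only on the permutations with indices in
$$
\mathcal K_j=\{k:\operatorname{dist}(\omega_k,G_j)<\pi h\}.
$$
Each of these sets lies in $(0,n/2)$ and has at most $2nh+1$ elements. The sets $\mathcal K_i$ and $\mathcal K_j$ are disjoint when $|i-j|\ge2$.

Put $R_j=(nh)^{-1}\sum_{k\in\mathcal K_j}\operatorname{tr}\mathbf V_k$. By (4.1), $R_j$ differs from a bounded deterministic number by a variable with second moment $O(1/(nh))$. Chebyshev's inequality and a union bound give, for a suitable constant $C_0$,
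$$
P\Big(\max_jR_j>C_0\Big)\le\frac{CN}{nh}\le\frac C{nh^2}\to0 .
$$
By this and (4.8), every subsequence has a further subsequence along which, almost surely, $\operatorname{Var}^*U\to\tau^{*2}$ and eventually $\max_jR_j\le C_0$. It suffices to prove convergence in distribution along such a subsequence, for a fixed realization of the data with these two properties.

For this realization, $\sum_kw_k(\omega)^2\|Y_k\|^2\le C$ on $G$, and the norms $\|Y_k\|$ are constants. Hoeffding's inequality, applied to each coordinate of $S(\omega)$, gives $E^*\|S(\omega)\|^8\le C$. By Minkowski's inequality,
$$
(E^*\xi_j^4)^{1/4}\le Ch^{1/2}.
$$

Now let $L=\lceil h^{-1/4}\rceil$ and delete $\xi_L,\xi_{2L},\dots$ from the sum. The deleted terms are independent and centered, so their sum has variance at most $C(N/L)h\le C/L\to0$. The remaining terms form at most $N/L+1$ runs, each of length less than $L$. The sums over these runs are independent and centered. Their total variance tends to $\tau^{*2}$, since the deleted part tends to zero in mean square. By Minkowski's inequality, their fourth moments add up to at most
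$$
C(N/L+1)(Lh^{1/2})^4\le C(L^3h+L^4h^2)\to0 .
$$
Lyapunov's theorem gives $U-E^*U\to\mathcal N(0,\tau^{*2})$ in distribution, which proves the theorem. $\square$

### 4.2. Proof of Remark 2.1

By (4.2) and $\mathbf M^2=\mathbf M$, the integrand in (2.2) equals
$$
\sum_{r,s=1}^q\operatorname{Var}\big\{\operatorname{tr}\big(\boldsymbol\Delta_r\mathbf D_s(\underline Z)\big)\big\}\ge0 .
$$
Suppose that it vanishes at $\omega$. Then each quadratic form $\underline z\mapsto\operatorname{tr}(\boldsymbol\Delta_r\mathbf D_r(\underline z))$ is constant on the support of $\underline Z(\omega)$. That support contains the origin, so the constant is zero. The mean of the form is $\|\boldsymbol\Delta_r(\omega)\|^2$, and hence $\boldsymbol\Delta_r(\omega)=0$ for every $r$. Since the integrand is continuous, $\kappa=0$ holds only under $H_0$. $\square$
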